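\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\SL{\mathrm{SL}_2(\R)}
\def\hstar{\mathfrak{h}^{\star}}
\def\e{\varepsilon}
\def\hg{\hat g}
\def\HH{\mathcal{H}}
\def\VV{\mathcal{V}}

\title{The Extremals of the Reinhardt Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hales and Vajjha treat the search for the worst-packing centrally
symmetric convex disk as a problem in optimal control. The circle and
the smoothed regular $(6k+2)$-gons are Pontryagin extremals of their
problem, and they leave open whether there are others. This article
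proves that there are none. More generally, the only normal
trajectories of the Pontryagin system that stay in a compact part of
the star domain are the known periodic ones and the singular one.

The proof rewrites the costate equations as the motion of three
bouncing balls. It shows that the controls of a bounded trajectory
switch in cyclic order, and then constructs a Lyapunov function. No
step is computer-assisted. Since the smoothed octagon has the least
area in the list, we also obtain a short proof of the Reinhardt
conjecture, which was recently settled by other authors with the help
of computers.
\end{abstract}

\section{Introduction}

This article finds all the critical points of the control problem that
governs the worst-packing centrally symmetric convex disk.

\subsection{The Problem of Extremals}

The greatest packing density $\delta(K)$ of a centrally symmetric
convex disk $K$ is the ratio of its area to that of a smallest
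circumscribed centrally symmetric hexagon. Reinhardt asked for the
minimum of $\delta$. He showed that the boundary of a minimizer is swept
out by the six edge midpoints of a moving smallest hexagon~\cite{R}.
Hales and Vajjha describe this motion by a control system on
$\SL\times\hstar$, where the \emph{star domain} $\hstar$ is an ideal
hyperbolic triangle~\cite{H17,HV}. The control ranges over a
two-simplex, and the cost is the area of $K$. The equations are recalled
in Section~\ref{sec:state}.

A \emph{lifted trajectory} is a solution of the state and costate
equations that satisfies the conditions of the Pontryagin Maximum
Principle for free terminal time: the cost multiplier is nonpositive,
the multipliers are not all zero, the control maximizes the Hamiltonian,
and the maximum is zero. It is \emph{normal} if the cost multiplier is
not zero. By an \emph{extremal} we mean a lifted trajectory that
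satisfies the transversality conditions and whose six curves join to go
once around a convex disk.

The circle and the smoothed regular $(6k+2)$-gons, $k\ge1$, are
extremals~\cite[\S7.5, \S8.2]{HV}. Hales and Vajjha raise the question of
whether this list is complete, and decline to guess the
answer~\cite[\S1.3]{HV}. Our main result is that it is.

\begin{theorem}[Classification]\label{thm:main}
Up to a linear transformation, the extremals of the Reinhardt control
problem are the circle and the smoothed regular $(6k+2)$-gons, $k\ge1$.
The densities of the smoothed polygons,
\begin{equation}\label{eqn:density}
\delta_k=\frac{3k+1}{2}\cdot\frac{4C-4-C\ln C}{4-C},
\qquad C=2\cos\frac{\pi k}{3k+1},
\end{equation}
increase strictly to the density $\pi/\sqrt{12}$ of the circle.
\end{theorem}

This follows from a statement about the dynamics, in which no closing
condition is imposed.

\begin{theorem}[Bounded Trajectories]\label{thm:bounded}
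Let a normal lifted trajectory be defined for all time, and suppose that
its image in $\hstar$ lies in a compact set. Then either the image is the
center of $\hstar$, or the image is periodic and the control visits the
three vertices of the simplex in cyclic order, for equal times.
\end{theorem}

The periodic images are the triangles of~\cite[\S7.5]{HV}. In particular,
the system has no bounded chaotic motion, and no normal trajectory leaves
the singular locus and later returns to it. This bears on the questions
about global dynamics in~\cite[\S B.4]{HV}.

\begin{corollary}[Reinhardt Conjecture]\label{cor:reinhardt}
The affine images of the smoothed octagon are the only centrally
symmetric convex disks that minimize $\delta$.
\end{corollary}

\subsection{History}

Reinhardt proposed the smoothed octagon in 1934, and Mahler arrived at it
independently in 1947~\cite{R,M}. Nazarov proved that it is a local
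minimizer~\cite{N}. Hales introduced the control problem in 2017 and
found the $(6k+2)$-gon extremals~\cite{H17}. Vajjha developed the
Hamiltonian theory~\cite{V}. Hales and Vajjha then proved that every
minimizer is a smoothed polygon, through a computer-assisted study of
chattering near the singular locus~\cite{HV}.

Corollary~\ref{cor:reinhardt} is not new. Xue gave a computer-assisted
proof of more than four hundred pages in November 2026~\cite{X}. He
reports independent proofs by Vu-Le, formalized in Lean, and by Schmutz,
also computer-assisted; we know these two only from his account. Xue's
argument compares costs with the cost of the octagon, and so it concerns
global minimizers. Theorems~\ref{thm:main} and~\ref{thm:bounded} concern
every solution of the first-order conditions, whatever its cost and
however many switches it has. The closest earlier results of this kind
known to us are the isolation of the octagon among
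extremals~\cite[\S7.7]{HV}, the analysis of the singular locus
in~\cite[Part~V]{HV}, and Xue's exclusion of one pattern of six
consecutive controls~\cite[Proposition~2.4]{X}.

From~\cite{H17,HV} we take the control problem, the star functions, the
use of time reversal, and the known extremals. A discrete Lyapunov
structure for the limiting Fuller system appears in~\cite{HV}, where the
authors ask whether it extends to the Reinhardt system. We do not use
their results on chattering, or any result of~\cite{X}.

\subsection{Summary}

Section~\ref{sec:balls} gives coordinates for the costate in which it
becomes a system of three bouncing balls. One ball rests on the floor and
determines the control. When another lands, all three receive a kick.
Section~\ref{sec:retro} shows that on a bounded trajectory the balls land
in cyclic order. Section~\ref{sec:lyap} defines a Lyapunov function for
such trajectories. Its monotonicity reduces to an elementary inequality,
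which is proved in Section~\ref{sec:ineq}. Section~\ref{sec:proof} closes
up the curves. Auxiliary letters are local to the section that introduces
them.

\section{Three Bouncing Balls}\label{sec:balls}

\subsection{State Equations}\label{sec:state}

Indices are taken modulo $3$. Let $\pm\sigma_0,\pm\sigma_1,\pm\sigma_2$
be the six boundary curves, scaled so that $\sigma_0+\sigma_1+\sigma_2=0$
and $\det(\sigma_j,\sigma_{j+1})=1$. The hexagon then has area $4$. With
the star functions of~\cite[\S3.1]{HV} suitably renumbered,
\begin{equation}\label{eqn:state}
\sigma_j'=\rho_{j+1}\sigma_{j+1}-\rho_{j-1}\sigma_{j-1},\qquad
\rho_j>0,\qquad \rho_0\rho_1+\rho_1\rho_2+\rho_2\rho_0=1 .
\end{equation}
These triples $(\rho_j)$ form $\hstar$, whose center is
$\rho_j=1/\sqrt3$. Set
\[
q_j=\det(\sigma_j,\sigma_j')=\rho_{j+1}+\rho_{j-1},\qquad
\kappa_j=\det(\sigma_j',\sigma_j'')
=\rho_{j-1}\rho_{j+1}'-\rho_{j+1}\rho_{j-1}'+q_j .
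\]
Convexity means $\kappa_j\ge0$. The curves close up when
$\sigma_j(t+t_f)=-\sigma_{j-1}(t)$, and the area is
$\int_0^{t_f}(q_0+q_1+q_2)\,dt$.

The numbers $u_j=\rho_j\kappa_j/2$ have sum $1$, and we use them as
controls. The velocity of the state is $V=\sum u_jV_j$, where $V_j$ is
the vector field of \emph{mode $j$}, defined by $u_j=1$. The controls
of~\cite{HV} are related to ours by a state-dependent map that preserves
each face of the simplex. This does not change the costate equation,
because the Hamiltonian is constant on the smallest face that contains a
maximizing control.

\subsection{Costate Equations}

Set $\lambda=1$ for a normal trajectory and $\lambda=0$ otherwise.

\begin{proposition}\label{prop:costate}
A lifted trajectory determines Lipschitz functions $h_j\ge0$ and locally
bounded functions $v_j=\rho_jq_jn_j$. The differences $n_i-n_j$ are
locally Lipschitz, and almost everywhere
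\begin{gather}
u_jh_j=u_jv_j=0,\qquad h_j'=q_jv_j,\label{eqn:h}\\
(n_i-n_j)'=\frac{\lambda}{\rho_j}-\frac{\lambda}{\rho_i}
-n_i(\ln\rho_iq_i)'+n_j(\ln\rho_jq_j)'.\label{eqn:n}
\end{gather}
If $\lambda=0$, the $h_j$ and the $n_i-n_j$ never vanish together. On an
extremal, all these functions extend periodically.
\end{proposition}

\begin{proof}
The vector $e_j=\sigma_j'/q_j$ depends only on the state, and
$\det(\sigma_j,e_j)=1$. Define one-forms on the state space by
$d\sigma_j=\nu_j\sigma_j+\omega_je_j$ and
$de_j=-\alpha_j\sigma_j-\nu_je_j$. Then
\begin{gather*}
d\omega_j=2\nu_j\wedge\omega_j,\qquad d\nu_j=\alpha_j\wedge\omega_j,
\qquad d\alpha_j=2\alpha_j\wedge\nu_j,\\
\nu_j(V_i)=0,\qquad \omega_j(V_i)=q_j,\qquad
\alpha_j(V_i)=2\delta_{ij}/(\rho_jq_j^2).
\end{gather*}
Equation~\eqref{eqn:state} gives $\sum\rho_jq_j\nu_j=0$. There is no
other relation among the $\nu_j$, since a variation with
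$d\sigma_j=c_j\sigma_j'$ must have $c_0=c_1=c_2$. Hence the $\alpha_j$
and $\nu_j$ span the five-dimensional cotangent space.

Scale the cost multiplier to be $-\lambda/2$, and write the costate $p$
as
\[
p=\tfrac{\lambda}{2}\sum\omega_j-\sum(h_j\alpha_j+v_j\nu_j),
\]
for the moment with any Lipschitz coefficients. The $h_j$ and the
$n_i-n_j$ are uniquely determined. The Hamiltonian of mode $j$ is
$-2h_j/(\rho_jq_j^2)$, so $h_j\ge0$ and $u_jh_j=0$. The costate equation
says that the Lie derivative of $p$ along $V$, with the control frozen,
is $\frac\lambda2\,d\sum\omega_j(V)$. By Cartan's formula, this is
\[
\sum_j\big((h_j'-q_jv_j)\alpha_j+(v_j'+\lambda q_j)\nu_j
+v_j\alpha_j(V)\,\omega_j\big)=0 .
\]
Evaluation on $V_i$ gives $h_i'=\rho_iq_i^2(n_i-\sum u_jn_j)$. At a given
time of differentiability, subtract a constant from all the $n_j$ so that
$\sum u_jn_j=0$ there. This is the normalization of $v_j$ in the
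statement. Now $h_i'=q_iv_i$, and $h_i'=0$ when $u_i>0$, since $h_i$ then
has a minimum. The displayed equation reduces to
$\sum(v_j'+\lambda q_j)\nu_j=0$. Thus $(v_j'+\lambda q_j)/(\rho_jq_j)$ is
independent of $j$, which is~\eqref{eqn:n}. The last two assertions
restate nontriviality and transversality.
\end{proof}

We call $h_j$ the \emph{height} and $v_j$ the \emph{velocity} of ball
$j$. The equations have a \emph{time reversal} symmetry: change the signs
of $t$ and of the $v_j$, and exchange two of the labels.

\subsection{Switching}

A time is \emph{singular} if all the $h_j$ vanish, the $n_j$ are equal,
and the $\rho_j$ are equal.

\begin{lemma}\label{lem:finite}
On a normal trajectory, the mode is constant on some interval to each
side of a nonsingular time. Every extremal is normal.
\end{lemma}

\begin{proof}
By time reversal, it suffices to look to the right of $t=0$. Let $I$ be
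a set of indices such that $h_j(0)=0$ for $j\in I$, and such that only
controls in $I$ are used for small $t>0$. The set of all $j$ with
$h_j(0)=0$ is one such. Put $y_j=h_j/(\rho_jq_j^2)$. At almost every
small $t>0$, some $j\in I$ has $y_j=n_j=0$. Hence for $i,j\in I$,
\[
(y_i-y_j)'=n_i-n_j+O(Y),\qquad
(n_i-n_j)'=\lambda/\rho_j-\lambda/\rho_i+O(N),
\]
where $Y$ and $N$ are the largest of the differences $|y_i-y_j|$ and
$|n_i-n_j|$ over $I$. Suppose that $n_i-n_j=c_{ij}t^k+o(t^k)$ on $I$,
with some $c_{ij}>0$. Gronwall's inequality then gives $y_i>y_j\ge0$ for
small $t>0$, and $i$ can be removed from $I$.

This applies with $k=0$ if the $n_j(0)$, $j\in I$, are not all equal. If
they are equal and $\lambda=1$, it applies with $k=1$ unless the
$\rho_j(0)$, $j\in I$, are also equal. In that event, if $I=\{i,i+1\}$,
it applies with $k=2$, because $\kappa_{i-1}=0$ gives
$(\rho_{i+1}/\rho_i)'=q_{i-1}/\rho_i^2>0$. So at a nonsingular time, $I$
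reduces to one index.

If $\lambda=0$, then $I$ reduces to a set on which $h_j$ and $n_j$ vanish
identically. By~\eqref{eqn:n}, each $v_j$ is piecewise constant. At a
break, all the $n_j$ jump by the same amount $\mu$. We have $\mu\ge0$,
since a ball that rests on the floor after the break arrives there with
nonpositive velocity. On an extremal, periodicity now forces $v_j=0$, and
each $h_j$ is constant. Every control is used, since no $\sigma_j$ stays
on a line. Hence all the $h_j$ vanish, contrary to
Proposition~\ref{prop:costate}.
\end{proof}

From now on, $\lambda=1$. Following~\cite{H17}, a \emph{link} is a maximal
interval of constant mode. Let $ds_j=q_j\,dt$. In mode $i$, we have
$h_i=v_i=0$ and
\[
dh_j/ds_j=v_j,\qquad dv_j/ds_j=\rho_j/\rho_i-1 .
\]
At a switch, every $v_j$ jumps by $\rho_jq_j\mu$. The \emph{kick}
$\mu\ge0$ is the amount that brings the landing ball to rest.

\subsection{Solutions for Constant Control}

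In mode $0$, the equations $\kappa_1=\kappa_2=0$ show that $\rho_0=\rho$
is constant, $q_1'=-q_1/\rho$, and $q_2'=q_2/\rho$. We call $\rho$ the
\emph{value} of the link. Note that $\rho_1$ increases and $\rho_2$
decreases. Suppose that over some interval $q_1$ falls from $Q$ to $rQ$,
so that $q_2$ rises from $rQ'$ to some $Q'$. Put $\theta=1-r$ and
$\ell=\rho\theta$. Then $s_1$ and $s_2$ advance by $\ell Q$ and
$\ell Q'$. In terms of the initial velocities, integration gives the
increments
\begin{align}
\Delta h_1&=\ell Q^2\,(v_1/Q-\ell+rQ'g),&
\Delta v_1&=-rQQ'\ln r-2\ell Q,\label{eqn:rise}\\
\Delta h_2&=\ell Q'^2\,(v_2/Q'-\ell+Q(\theta-g)),&
\Delta v_2&=-rQQ'\ln r-2\ell Q',\label{eqn:fall}
\end{align}
where $g=1+(r\ln r)/\theta$. These formulas and the rule for kicks are
homogeneous if $\mu,\rho,v,h$ have degrees $0,1,2,4$. We may therefore
rescale the $\rho_j$ when we use them.

The following functions of $\theta\in[0,1)$ are global notation, along
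with $r$ and $g$:
\begin{gather*}
\psi=-\frac{\ln r}{\theta}-1=\sum_{n\ge1}\frac{\theta^n}{n+1},\qquad
\e=\frac12-\frac{r\psi}{\theta}=\sum_{n\ge1}\frac{\theta^n}{(n+1)(n+2)},\\
\hg=\frac g\theta=\frac12+\e,\qquad
\chi=r\e=\frac\theta6-\sum_{n\ge2}\frac{2\theta^n}{n(n+1)(n+2)},\qquad
\eta=1-2r\hg=\theta-2\chi .
\end{gather*}
We use without comment the monotonicity and convexity that are visible
from these series, together with the rounded values
\[
\begin{array}{c|cccccc}
\theta&1/3&1/2&2/3&7/10&3/4&4/5\\\hline
\psi&0.2164&0.3863&0.6479&0.7200&0.8484&1.0118\\
\e&0.0672&0.1137&0.1760&0.1914&0.2172&0.2471
\end{array}
\]

\begin{lemma}\label{lem:elem}
For $0<\theta<1$, we have $(1+r)\hg<1$ and $1-\psi\le\sqrt r$. For
$0\le\theta\le2/3$, with primes denoting $d/d\theta$,
\begin{gather*}
\chi\le\tfrac1{16},\qquad -\tfrac1{30}\le\chi'\le\tfrac16,\qquad
\tfrac16\le\e'\le\tfrac12,\qquad \chi'+\tfrac12\e'\le\tfrac14,\\
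0\le3\e-\hg\psi\le\theta/4,\qquad \eta-\theta\hg^2/2\ge13\theta/24 .
\end{gather*}
\end{lemma}

\begin{proof}
The function $(1+r)\hg$ is strictly convex and tends to $1$ at both ends.
The inequality $1-\sqrt r\le\psi$ holds coefficientwise. The next three
bounds follow from the concavity of $\chi$, the convexity of $\e$, and
the values $\chi(3/5)\approx0.0594$, $\chi'(3/5)\approx0.005$,
$\chi'(2/3)\approx-0.028$, $\e'(2/3)\approx0.444$. Next,
\[
\chi'+\frac{\e'}2=\frac14+\sum_{n\ge2}\frac{(n-4)\theta^{n-1}}{2(n+1)(n+2)}
\le\frac14-\frac\theta{12}+\frac{\theta^4}{40r}\le\frac14 .
\]
The series of $3\e-\hg\psi$ is $\theta/4$ followed by nonpositive terms,
and its sum is positive at $2/3$. Finally, $\e\le0.265\,\theta$ gives
$\eta-\theta\hg^2/2-13\theta/24\ge\theta^2/6-\theta\e(1+\e)/2\ge0$.
\end{proof}

A \emph{bounded chain} is a doubly infinite sequence of consecutive links
whose image in $\hstar$ lies in a compact set. Its total duration may be
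finite, so chattering is allowed.

\section{Retrograde Switches}\label{sec:retro}

A switch from mode $i$ is \emph{direct} if it goes to mode $i+1$, and
\emph{retrograde} if it goes to mode $i-1$. This section proves the
following theorem.

\begin{theorem}\label{thm:direct}
Every switch of a bounded chain is direct.
\end{theorem}

\subsection{Central Links}

We often use the following observation about mode $i$.
\begin{itemize}
\item[$(*)$] If ball $i-1$ starts a link with nonnegative velocity and
ends it on the floor, then $\rho_{i-1}<\rho_i$ at the end.
\end{itemize}
Otherwise its acceleration, which decreases, would be positive throughout
the link.

Call a link of mode $i$ \emph{steep} if it is entered from mode $i+1$
with $\rho_{i+1}\ge\rho_i$. Ball $i+1$ then accelerates upward, so the
link also ends with a retrograde switch. Call a steep link
\emph{central} if $\rho_{i-1}>\rho_i$ at its end.

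\begin{lemma}\label{lem:steep}
In a bounded chain, every steep link is central.
\end{lemma}

\begin{proof}
If a steep link is not central, then the next link is steep, and by $(*)$
it is not central either. The same then holds for all later links. Their
values do not increase, and each is the least of the three $\rho_j$ at
the start of its link. So the values tend to a limit
$\rho\in(0,1/\sqrt3)$, and the third $\rho_j$ at the switches tends to
$(1-\rho^2)/(2\rho)>\rho$. Consequently the ball that leaves the floor at
the start of a link ends that link with velocity bounded away from zero.
It must land at the end of the next link. But that link has bounded
length, and the negative part of the ball's acceleration there tends to
zero. This is a contradiction.
\end{proof}

It follows that a central link remains central under time reversal. Every
retrograde switch starts a steep link in one of the two time directions.
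So it is enough to exclude central links.

\subsection{The Flight from a Central Link}

Take a central link of mode $0$ and value $\rho$. Let $\mu_-$ and $\mu_+$
be the kicks at its entry and exit. Let $a^*$ and $v^*>0$ be $\rho_1$ and
$v_1$ just before the exit. The next link has mode $2$ and some value
$a=\rho+d$, with $d>0$.

At a given instant of this next link, put $b=\rho_0$, and scale so that
$a+b=1$. With $\theta$ referring to the elapsed part of the link, we have
$a+\rho=r$ and $b=\rho+\theta$. Equations~\eqref{eqn:rise}
and~\eqref{eqn:fall} give
\begin{equation}\label{eqn:flight}
\rho\mu_+\ge\theta(a-r\hg),\qquad
h_1\ge a\theta\big(v^*+ra^*\mu_++a^*(\theta-g)-ag\big),
\end{equation}
with equality on the left exactly when $h_0=0$. Since $rb\ge\rho$ and
$(1+r)\hg<1$,
\begin{equation}\label{eqn:kicks}
rb\mu_+>\theta(\hg-b).
\end{equation}

\begin{lemma}
The link after a central link ends with a direct switch.
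\end{lemma}

\begin{proof}
Suppose that it ends with ball $1$ on the floor and a switch to mode $1$.
By~\eqref{eqn:flight} and~\eqref{eqn:kicks}, this requires $b>a^*$. That
is, the final $\rho_0$ exceeds the initial $\rho_1$. By $(*)$, the
following link is steep, hence central. Applied to that link in reversed
time, the same argument shows that the initial $\rho_1$ exceeds the final
$\rho_0$.
\end{proof}

From here on, $\theta$ and the scaling refer to the end of the link of
mode $2$. Put $\xi=b-a=\theta-d$, and let $\mu$ be the kick there.
Equation~\eqref{eqn:fall} in reversed time determines $\mu$, and we have
\begin{equation}\label{eqn:mu}
2\rho=r-d,\qquad \mu_+=\frac{\theta(d-2\chi)}{r-d},\qquad
0\le\mu=\frac{\theta(\hg-b)}{rb}\le\mu_+ .
\end{equation}
In particular $\theta<b\le\hg$, which forces $\theta<0.7$.

A \emph{second} link of mode $0$ and value $b$ follows. Along it $q_1$
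falls from $1$ to some $1-\phi$, and $q_2$ starts at $G=\xi+r(a+a^*)$.
When $q_1=1-\varphi$,
\begin{equation}\label{eqn:v1}
\begin{split}
v_1&=v^*+ra^*\mu_+-r(a+a^*)\ln r-2a\theta+(G-b)\mu
-G\ln(1-\varphi)-2b\varphi\\
&=v^*+a(a^*-\rho)\mu_++2a\theta(a^*-b)-a(2b-G)\mu
-G\ln(1-\varphi)-2b\varphi .
\end{split}
\end{equation}
The two expressions agree for every value of $a^*$, because
$\rho\mu_++rb\mu=2a\theta+r\ln r$. The first shows that $v_1$ increases
with $a^*$. By $(*)$ and Lemma~\ref{lem:steep}, one of the following
holds.
\begin{itemize}
\item[(I)] Ball $1$ is on the floor at the end of the second link.
\item[(II)] The second link is followed by a central link of mode $2$ and
value $a-\phi$, at whose end ball $1$ lands.
\end{itemize}

\begin{lemma}\label{lem:long}
The increase $\theta=b-\rho$ of $\rho_0$ exceeds
$\frac34\min(d,\,a^*-\rho)$.
\end{lemma}

\begin{proof}
Suppose not. Then $4\theta/3\le d<r$, so $\theta<3/7$. We show that
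$v_1>0$ on the second link, which rules out both (I) and (II). We may
lower $v^*$ to $0$ and $a^*$ to $\rho+4\theta/3$. Then
$2b-G=\theta(2+\theta)/3$ and $G\ge2\rho+7\theta/6\ge2\rho(1+\theta)$.
Also $\mu_+\ge3d\theta/(8\rho)$. By~\eqref{eqn:v1} and $\mu\le\mu_+$, the
initial velocity $v^0$ satisfies
\begin{align*}
Gv^0&\ge\tfrac13 aG\theta\big((2-\theta)\mu_++2\theta\big)
\ge\tfrac23a\theta^2\big(\tfrac34d+G\big)\\
&\ge\tfrac13\theta^2(r+d)\big(1+\tfrac\theta6-\tfrac d4\big)
\ge\tfrac13\theta^2 .
\end{align*}
In the last step, the product increases with $d$, and we put
$d=4\theta/3$. Since $-\ln(1-\varphi)\ge\varphi+\varphi^2/2$, we get
$Gv_1\ge Gv^0-(2b-G)^2/2\ge\theta^2\big(\frac13-\frac12(\frac{17}{21})^2\big)>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:direct}}

Orient time so that the link before the central link has value
$a^-\ge a$. Then $a^*\ge a$ and $v^*\ge ra\mu_-$.

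We first bound $\mu_-$. By Lemma~\ref{lem:long} in reversed time, the
corresponding increase in the preceding link passes through $3d/4$. At
that instant, the left inequality of~\eqref{eqn:flight} reads, in our
present scaling,
\[
\rho\mu_-\ge\tfrac34d\,(1-\theta')(1-\hg(\theta'))-\rho\theta',\qquad
\theta'=\frac{3d/4}{a^-+\rho+3d/4}.
\]
The right side increases with $a^-$. At $a^-=a$ it equals
$d\theta'/2-\frac34d\chi(\theta')\ge3d\theta'/8$. Hence
$\mu_-\ge9d^2/(16r^2)$.

\medskip\noindent\emph{A criterion.}
Put $G_0=1-2a\theta$ and $e=G-G_0=r(a^*-a)\ge0$. Define $\HH$ and $\VV$ by
\begin{align*}
\theta^2\HH/r&=r(\mu_++\mu_-)-2\theta\e,\\
W=\theta^2\VV/r&=(2b/a)(1-\sqrt{G_0})^2+2b\mu+2\theta\xi-r\mu_--d\mu_+ .
\end{align*}
By~\eqref{eqn:flight}, ball $1$ starts the second link at height at least
$a^2\theta^3\HH/r+a\theta\psi e$.

On the second link, $v_1-v_2-2b(q_1+q_2)$ is constant,
$q_1+q_2\ge2\sqrt G$, and $v_2$ starts at $aG\mu$. If $a^*=a$ and
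$v^*=ra\mu_-$, these facts and~\eqref{eqn:v1} give $v_1\ge v_2-aW$. In
general, $v_1$ increases with $a^*$ and $v^*$, while $v_2/G$ does not
depend on them. Thus
\[
v_1\ge(G_0/G)\,v_2-aW .
\]
The integral $\int v_2\,ds_1=\int(q_1/q_2)\,dh_2$ over the link is
nonnegative, because $q_1/q_2$ decreases and $h_2\ge0$ starts at zero. So
ball $1$ loses height at most $aW\cdot b\phi$ on this link.

In case (II), the link ends with $v_2\le0$ and $\rho_1\ge\rho_2$, so the
kick raises $v_1$ by at least $-v_2$. Hence $v_1\ge-aW$ throughout the new
central link. Since $\rho_1\ge\rho_2$ until its end, $s_1$ advances on it
by at most $(G-(1-\phi)^2)/2\le\phi-a\theta+e/2$. Write $x_+=\max(x,0)$,
and set
\[
T=\frac{b\phi}{a\theta}\quad\text{in case (I)},\qquad
T=\frac{b\phi}{a\theta}+\Big(\frac{\phi}{a\theta}-1\Big)_+
\quad\text{in case (II)}.
\]
As $2r\psi/\theta=1-2\e$, ball $1$ fails to land, and we have a
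contradiction, if
\begin{equation}\label{eqn:crit}
\VV_+T<\HH,\qquad\text{and in case (II) also}\quad\VV\le1-2\e .
\end{equation}

\noindent\emph{Estimates.}
Put $c=2\e/\theta\in[1/3,0.547]$, $J=rc\le1/3$, $z=\xi/\theta$, and
$x=1-z/c$. Then $d=\theta(1-z)$, and $x\ge0$ because $\mu\ge0$.
From~\eqref{eqn:mu} and the bound on $\mu_-$,
\begin{equation}\label{eqn:H}
\HH\ge(1-z-J)f+\tfrac9{16}(1-z)^2-J,\qquad
f=\frac{r^2}{r-d}\ge1+\frac{\theta(\theta-z)}{r^2},
\end{equation}
where $1-z-J\ge0$. In the sum $\HH+\VV$, the kick $\mu_-$ cancels:
\begin{equation}\label{eqn:sum}
\begin{split}
\HH+\VV&=\frac{r\eta}\theta+2\e-\xi+\frac{8abr}{(1+\sqrt{G_0})^2}\\
&\le\frac23-\frac\theta2-\frac{\theta^2}{10}+2\e-\xi+\frac r{2\sqrt{G_0}} .
\end{split}
\end{equation}
Finally, $h_2\ge0$ at the end of the second link. By~\eqref{eqn:fall},
this says
\begin{equation}\label{eqn:phi}
\frac{b\phi}{1-\phi}\big(2\e(\phi)+\xi\big)\le\frac{a\theta}{r}\,2\e x,
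\qquad\text{where }\xi=2\e(1-x).
\end{equation}

\noindent\emph{Case 1: $\xi\le0$.}
Here $x\ge1$ and $\theta<b\le1/2\le a$. We claim that $\phi\le x\theta$.
Otherwise $2\e(\phi)+\xi\ge2\e$, and~\eqref{eqn:phi} gives
$br<a(1-x\theta)$. This is $a\theta(x-1)<2\chi(x-1)$, which is false.
Hence $T\le3x-1\le2+9|z|$.

Since $f\ge1$, we have $\HH\ge\frac{43}{48}+\frac{17}8|z|$. Since
$G_0\ge r^2$ and $c\le1/2$, we have $\HH+\VV\le\frac76+\frac12|z|$. So
$\VV\le\frac{13}{48}(1-6|z|)$ and $\VV_+T\le\frac{26}{48}$.
Thus~\eqref{eqn:crit} holds.

\medskip\noindent\emph{Case 2: $\xi>0$, and (I) holds.}
Here $x<1$. We claim that
\begin{equation}\label{eqn:phi2}
\phi/(1-\phi)\le x\theta/r .
\end{equation}
Otherwise $\e(\phi)\ge x\e$, because $\chi/\theta$ decreases. As $b>a$,
this contradicts~\eqref{eqn:phi}. Put $Y=x/r$, so that
$T\le Y(1+\xi)/(1-\xi)$. Using $G_0\ge r$, $c\le(1+\theta)/3$, and
$\xi\le0.55\,\theta$ in~\eqref{eqn:sum}, we get
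\begin{equation}\label{eqn:sum2}
\HH+\VV\le\tfrac76-\xi-0.29\,\theta\le\tfrac76-\tfrac32\xi .
\end{equation}
Let $A=1-c-J$, which decreases with $\theta$, and let
$f_0=1+\theta(\theta-c)/r^2$. Since $1-z=A+J+JY$,
inequality~\eqref{eqn:H} gives $\HH\ge H_0+H_1Y$, where
\[
H_0=Af_0+\tfrac9{16}(A+J)^2-J,\qquad
H_1=J\big(f_0+\tfrac98(1-c)\big)+Ac\,\theta/r .
\]
We check that $H_0\ge0.2$ and $H_1\ge0.45$. Note that $H_0$ increases
with $A$ and decreases with $J$.
\begin{itemize}
\item Let $\theta\le1/2$. Then $c\le\frac13+\frac\theta4$, which gives
$f_0\ge\frac{14}{15}$ because $(7\theta-2)^2\ge0$. Also $A\ge0.317$,
$c\le0.455$, and $\frac13-0.212\,\theta\le J\le\frac13$. So $H_0\ge0.2$.
Moreover $H_1\ge1.54J+0.105\,\theta/r\ge0.45$, since
$\theta/r\ge3\theta-0.54$.
\item Let $1/2\le\theta\le0.7$. Then $f_0\ge1$, $A\ge0.288$,
$J\le0.228$, and $c\ge0.454$. So $H_0\ge0.2$, and
$H_1\ge0.68r+0.13/r-0.13\ge0.45$.
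\end{itemize}
Put $U=\frac76-0.2-0.45Y\le\frac{29}{30}$. Then $\VV\le U-\frac32\xi$. A
check of discriminants shows that
$(U-\frac32\xi)(1+\xi)\le(U+0.04)(1-\xi)$ and that
$(U+0.04)Y<0.2+0.45Y$. Thus~\eqref{eqn:crit} holds.

\medskip\noindent\emph{Case 3: $\xi>0$, and (II) holds.}
By the first two cases, every central link of the chain is of this kind.
Inequalities~\eqref{eqn:phi2} and~\eqref{eqn:sum2} still apply. Take a
sequence of central links, possibly constant, whose values tend to the
supremum of the values of all central links. Since $a-\phi$ is such a
value, $\phi\ge d-o(1)$. We may assume that $\theta$ and $x$ converge.

Suppose first that $\theta\to0$. Up to terms $o(1)$, we have
$\HH\ge\frac14+\frac7{12}x$, $\VV\le\frac{11}{12}-\frac7{12}x$, and
$T\le\max(x,3x-1)$. Both $(1+x)(11-7x)$ and $3x(11-7x)$ are less than
$14$. So~\eqref{eqn:crit} eventually holds.

Suppose next that $\theta$ has a positive limit. In the
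limit,~\eqref{eqn:phi2} gives $r(1-z)\le x(1-d)$, which is
$z(1-d-c)\le0$. But $1-d\ge\max(r,\theta)>c$, so $z\to0$. Up to terms
$o(1)$, we then have $T\le2$, $\HH\ge\frac{43}{48}$, and
$\VV\le\frac{13}{48}$. Again~\eqref{eqn:crit} eventually holds. Hence
there are no central links.\qed

\section{A Lyapunov Function}\label{sec:lyap}

\begin{theorem}\label{thm:regular}
All links of a bounded chain have the same value and the same duration.
\end{theorem}

\subsection{Linear Relations}

Take a link of value $\rho$ in a bounded chain. Let $\rho_\mp$ be the
values of the preceding and following links, and put
$Q_\pm=\rho+\rho_\pm$. All switches are direct, so
$r=(1+\rho^2)/(Q_-Q_+)$.

At a switch, let $Q$ be the sum of the two adjacent values, and let $\mu$
be the kick. Let $\gamma$ be the third of the $\rho_j$, and write the
height of the third ball as $Q^2h$. At the two ends of our link,
$\gamma_\pm=rQ_\mp-\rho>0$, and hence
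\begin{equation}\label{eqn:star}
\theta<\rho_\pm/Q_\pm .
\end{equation}
Each ball flies for exactly two links. Equation~\eqref{eqn:fall}, in the
two time directions, gives
\begin{equation}\label{eqn:link}
h_\pm/\ell=r\rho_\mp\mu_\mp+F_\mp,\qquad F_\pm=\rho_\pm\theta-Q_\pm g .
\end{equation}
At a switch, label the two adjacent links $1$ and $2$, and let
$a_1,a_2$ be their values. Apply~\eqref{eqn:rise} to the third ball in
both time directions and add. This gives
\begin{equation}\label{eqn:switch}
\gamma\mu+\frac h{\ell_1}+\frac h{\ell_2}=E_1+E_2,\qquad
E_i=\ell_i-(a_i+\gamma)g_i\le\frac{\theta_i(a_i-\gamma)}2 .
\end{equation}
In particular, $\gamma\le\max(a_1,a_2)$.

\begin{lemma}\label{lem:ratio}
A link with $\theta\le2/3$ has $\rho_\pm<3.14\,\rho$.
\end{lemma}

\begin{proof}
Scale so that $\rho=1$, and suppose that $R=\rho_-\ge\rho_+$. For the
following link,~\eqref{eqn:star} gives $\theta'<1/Q_+$. Hence $\ell'<1$
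and $E'\le\theta'(Q_+-rQ_-)/2\le\theta/2$. By~\eqref{eqn:link}
and~\eqref{eqn:switch},
\[
(1+\theta)\big(R\theta-(1+R)g\big)\le\tfrac32\theta-r(1+R)g .
\]
This is $R\le(\frac32+2g)/(1-2\theta\e)$. The right side increases with
$\theta$ and is less than $3.14$ at $2/3$.
\end{proof}

\subsection{Definition and Increment}

We attach several quantities to each end of a link. A prime now denotes
the same quantity at the other end. Put $p=\rho_\pm-\rho$, $P=rp'$,
$a=\rho/Q$, and $b=1-a$. Then $P=\gamma-\rho+2\ell$,
$F=\rho(\theta-2g)+p(\theta-g)$, and $E=\ell\eta-gP$. Define
\begin{gather*}
X=P-ap+\frac{\theta p}{2b},\qquad M=X'F-(P-ap)E,\\
N=\theta\big(cp^2-mpP+\tfrac12P^2\big)-\ell kp,
\end{gather*}
where
\begin{equation}\label{eqn:cmk}
c=r^2\big(\tfrac12+\psi\big)=\frac r2-\theta\chi,\qquad
m=a-\psi\,\frac{a^2+b^2}{2b},\qquad
k=2g(b-\theta)+\frac{\theta\e}b .
\end{equation}
We have $M+M'=N+N'$. To see this, expand $M$, exchange the two ends in
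the terms that involve $a'$ or $b'$ and in the term $-PE$, and add
$\theta r^2(p'^2-p^2)/2$. The result is $N$.

The \emph{Lyapunov function} of the link is
\[
\Psi=\frac{X_+h_+-X_-h_-}\ell+N_--M_- .
\]

\begin{lemma}\label{lem:increment}
Across a switch, $\Psi$ increases by $hy^2/(\ell_1\ell_2)+\Gamma\mu+S$.
Here $y=\ell_1-\ell_2$, and with $Z=\ell_1+\ell_2+\gamma-2a_1a_2/Q$,
\[
\Gamma=\gamma Z+r_1a_2X_1'+r_2a_1X_2',\qquad S=N_1+N_2+y(E_1-E_2).
\]
Unprimed quantities refer to the ends that meet at the switch.
\end{lemma}

\begin{proof}
Since $N_--M_-=M_+-N_+$, equation~\eqref{eqn:link} shows that the
increase is
\[
\sum_{i=1,2}\big(X_i'(r_ia_{3-i}\mu+F_i)-X_ih/\ell_i+N_i-M_i\big).
\]
The quantity $P-ap$ equals $Z+y$ for link $1$ and $Z-y$ for link $2$. The
terms $\theta p/(2b\ell)$ of the two links cancel. Therefore
\[
\sum_i X_ih/\ell_i=Z(h/\ell_1+h/\ell_2)-hy^2/(\ell_1\ell_2).
\]
Now apply~\eqref{eqn:switch}.
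\end{proof}

The increment is symmetric in the two links. From now on we scale so that
$Q=1$, and number the links so that
\begin{equation}\label{eqn:ab}
a=a_1=b_2\ \le\ b=a_2=b_1,\qquad a+b=1,\qquad \xi=b-a=p_1=-p_2 .
\end{equation}

\begin{lemma}\label{lem:Gamma}
$\Gamma\ge0$.
\end{lemma}

\begin{proof}
Put $G_i=a_i+\gamma$ and $\zeta_i=a_i/Q_i'-a_i<b_i$, so that
$r_i=G_i(a_i+\zeta_i)/a_i$. Substitution gives
\[
\Gamma=\gamma(1+\gamma)\xi^2+\sum_i\frac{G_i}{a_i}
\left(b_i\zeta_i^2\Big(1+\frac{\gamma p_i}{a_i}\Big)
+\gamma\zeta_i\Big(2b_ip_i-1+\frac1{2(b_i-\zeta_i)}\Big)\right).
\]
For $i=1$, use $\zeta_1/(b-\zeta_1)\ge\zeta_1/b$ and
$a+\gamma\xi\ge\xi G_1$. With $Y=G_1\zeta_1/a$, the summand is at least
\[
b\xi Y^2+\gamma\xi^2\frac{2b+1}{2b}Y
\ge-\gamma^2\xi^2\,\frac{(4b^2-1)(2b+1)}{16b^3}\ge-\gamma^2\xi^2 .
\]
For $i=2$, the first term is nonnegative because $\gamma\le b$. Put
$L=1+2a\xi$ and $s=a-\zeta_2>0$. Then $2La=1-2\xi^2+\xi^3$ lies between
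$(1-\xi)^2$ and $1$, and
\[
\zeta_2\Big(\frac1{2s}-L\Big)=Ls+\frac a{2s}-La-\frac12
\ge-\frac{(1-\sqrt{2La})^2}2\ge-\frac{\xi^2}2 .
\]
Since $G_2\le2b$, this summand is at least $-\gamma\xi^2$. Adding the
three bounds gives $\Gamma\ge0$.
\end{proof}

In the notation~\eqref{eqn:ab}, the last term of the increment is
\begin{equation}\label{eqn:S}
\begin{split}
S={}&y(\ell_1\eta_1-\ell_2\eta_2)-\xi(\ell_1k_1-\ell_2k_2)\\
&+\sum_i\theta_i\big(c_i\xi^2+(-1)^iP_i(\hg_iy+\xi m_i)+\tfrac12P_i^2\big).
\end{split}
\end{equation}

\begin{proposition}[Switch Inequality]\label{prop:S}
Suppose that $0<a\le1/2$, $0\le\theta_i\le b_i$, and
$P_1\ge a(2\theta_1-1)$. If $\theta_1<2/3$, suppose also that
$a\ge0.24$. Then $S\ge0$. Equality requires either $\theta_1=\theta_2=0$
or $\xi=y=0$.
\end{proposition}

The hypotheses hold at every switch, by~\eqref{eqn:star}, the positivity
of $\gamma$, and Lemma~\ref{lem:ratio}. They also hold for limits of
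switches of a bounded chain. We defer the proof to the next section.

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Let $\Psi_n$ be the Lyapunov function of the $n$th link. It is
nondecreasing in $n$. It is also bounded, since~\eqref{eqn:switch} gives
$h/\ell_i\le\ell_1+\ell_2$. Hence $S\to0$ at both ends of the chain.

We claim that $\Psi_n\to0$ as $n\to\pm\infty$. Pass to a subsequence
along which the values of links $n-2,\dots,n+2$ converge. If $\theta_n$
has a positive limit, Proposition~\ref{prop:S} gives $p_\pm\to0$. Then
$X,M,N$ tend to zero. If $\theta_n\to0$, the proposition gives
$\theta_{n\pm1}\to0$. Then $h_\pm/\ell,M,N$ tend to zero. This proves the
claim.

Thus $\Psi_n=0$ for all $n$, and $S=0$ at every switch. It follows that
$\xi=y=0$ at every switch.
\end{proof}

\section{The Switch Inequality}\label{sec:ineq}

This section proves Proposition~\ref{prop:S}. Functions without a
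subscript refer to link $1$. We will use
\begin{equation}\label{eqn:m}
m_i\le a_i\sqrt{r_i},\qquad m_2\ge0,\qquad a-\psi/2\le m_1\le a-0.414\,\psi .
\end{equation}
The first follows from $a^2+b^2\ge2ab$ and Lemma~\ref{lem:elem}. The
second follows from $\psi_2\le0.78\,\theta_2\le0.78\,a$. The third follows
from $\sqrt2-1\le(a^2+b^2)/(2b)\le1/2$.

\subsection{Long Links}

Suppose that $\theta\ge2/3$. Then $\theta_2\le a\le r\le1/3$ and
$\xi\ge\tau\ge1/3$, where $\tau=2\theta-1$. In~\eqref{eqn:S}, drop
$\xi\ell_2k_2\ge0$ and minimize over $P_2$. Since
$c_2-b^2r_2/2\ge\frac a3(\frac53-2\e_2)\ge\frac a2$ and $\xi\ge b/2$,
\begin{equation}\label{eqn:side2}
\theta_2\xi^2(c_2-b^2r_2/2)\ge a\xi\ell_2/4 .
\end{equation}
We claim that
\begin{equation}\label{eqn:long}
S\ge\ell\xi\Big(\frac a4-\frac\xi{25}-k\Big)
+\theta\Big(c\xi^2-\xi mP+\frac{P^2}4\Big).
\end{equation}

Suppose first that $y\ge0$. The first term of~\eqref{eqn:S} is
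$y^2\eta+y\ell_2(\eta-\eta_2)$, and $\eta-\eta_2\ge\frac12-\frac34a$.
Since $y\le ab$ and $\hg_2\sqrt{r_2}\le\frac12$,
\[
\theta_2\hg_2y\big(\tfrac12\hg_2y+\xi m_2\big)
\le y\ell_2\big(\tfrac a6+\tfrac\xi2\big)\le y\ell_2(\eta-\eta_2).
\]
Also $P^2/4-P\hg y\ge-\hg^2y^2$. As $1-\hg=r\psi/\theta\ge0.97r$, we have
$\eta-\theta\hg^2\ge1-\hg^2-r\ge0.6a$. Put $\ell_2=\ell-y$
in~\eqref{eqn:side2}. The terms in $y$ that remain are at least
$0.6ay^2-a\xi y/4\ge-\ell\xi^2/25$. This gives~\eqref{eqn:long}.

Suppose next that $y\le0$. Then $|y|\le a(\frac13-a)\le\xi^2/12$, so
$|\hg_2y+\xi m_2|\le\xi b\sqrt{r_2}$. We may therefore
use~\eqref{eqn:side2}, with $\ell_2\ge\ell$. Since $P\ge a\tau$, the other
terms in $y$ are at least
$-|y|\ell(\eta-\tau\hg)=-|y|\ell(1-\hg)\ge-\ell\xi^2/36$. This again
gives~\eqref{eqn:long}.

In~\eqref{eqn:long}, replace $m$ by $a-0.414\psi$, which is at most
$a-0.268$. The right side then increases with $P$ for $P\ge a\tau$. Hence
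$S\ge\ell\xi\,\Phi$, where
\[
\Phi=\frac{c\xi}a+\frac a4-\frac\xi{25}+\tau(0.414\psi-a)
+\frac{\tau^2a}{4\xi}-2g(r-a)-\frac{\theta\e}b .
\]
For fixed $\theta$, the bounds $a\le r$ and $\tau\le\xi$ give
\[
\partial\Phi/\partial a\le0.08+r+\theta/2-(1+r)\psi<0.75-0.86<0 .
\]
So it suffices to take $a=r$. There
\[
\Phi/\tau=(r+0.414)\psi+r^2/(2\tau)-0.04-\e/\tau ,
\]
and $\e\le0.53\,\tau$ by convexity. The first term increases with
$\theta$, and the second decreases. Cut $[2/3,1)$ at $0.7$, $0.75$, and
$0.8$. On the four pieces, the sum of these two terms is at least
$0.484+0.112$, $0.514+0.062$, $0.563+0.033$, and $0.621$. Each exceeds
$0.57$, so $S>0$.

\subsection{A Quadratic Form}

Suppose from now on that $\theta<2/3$, so that $a\ge0.24$ and
$\xi\le0.52$. Put
\[
w=ab=\tfrac14(1-\xi^2),\qquad s=\theta_1+\theta_2,\qquad
\Pi=\theta_1\theta_2,\qquad x_i=\theta_i/b_i,
\]
and $D=\theta_1-\theta_2=2y+\xi s$. We may assume that $s>0$. Write $[f]$
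for the divided difference of $f$ at $\theta_1,\theta_2$.

Minimize~\eqref{eqn:S} over all real $P_1$ and $P_2$, and expand the
squares. In the terms $\xi^2m_i^2$, use $m_i^2\le a_i^2r_i$, which now
follows from~\eqref{eqn:m}. Then collect terms by means of the identities
\begin{gather*}
\theta_ic_i\xi^2-p_i\ell_ik_i=\tfrac12\theta_ir_i\xi^2
-p_i\big(w\theta_i^2-\ell_i\theta_i^2+\theta_i^2\chi_i+(1-2w)wx_i^2\e_i\big),\\
\ell_1f_1-\ell_2f_2=y[\theta f]+\xi\Pi[f],\qquad
w(x_1^2\e_1-x_2^2\e_2)=y(x_1\e_1+x_2\e_2)+D\Pi[\e],\\
\ell_1+\ell_2=2ws-\xi y,\qquad ws^2=\Pi+y^2+\xi ys,\qquad
\textstyle\sum\theta_ia_i^2r_i=ws-\xi y-y^2-2w\Pi .
\end{gather*}
The result is
\begin{equation}\label{eqn:form}
S\ge Ay^2-B\xi y+C\xi^2+\tfrac12\xi^3y,
\end{equation}
where
\begin{align*}
A&=[\theta\eta]-\tfrac12(\theta_1\hg_1^2+\theta_2\hg_2^2),\\
B&=s(1-w-s)+2K+2\Pi[\chi]+x_1\beta_1+x_2\beta_2,\\
C&=s\big(\tfrac12(1-w-s)+\Pi-K\big)+w\Pi,\\
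K&=\theta_1\chi_1+\theta_2\chi_2+\Pi\big([\chi]+(1-2w)[\e]\big),\\
\beta_i&=(1-w)\e_i-(\tfrac12-w)\hg_i\psi_i .
\end{align*}
Since $[\theta\eta]\ge\eta_1+\eta_2$, Lemma~\ref{lem:elem} gives
$A\ge\frac{13}{24}s$. This settles the case $\xi=0$, so assume $\xi>0$.
The same lemma and $\hg\psi\ge\e$ give
$-\xi^2\e_i/2\le\beta_i\le\theta_i/16$.

Let $B_0$ and $C_0$ be obtained from $B$ and $C$ by replacing $w$ with
$1/4$ and $\beta_i$ with $\theta_i/16$. Then
\begin{equation}\label{eqn:kappa}
B\le B_0+\xi^2\big(\tfrac s4+\Pi[\e]\big),\qquad C=C_0+\kappa s\xi^2,\qquad
\kappa=\frac18-\frac\Pi{4s}-\frac{\Pi[\e]}2\ge0 .
\end{equation}

\subsection{The Case $y\le0$}

We have $B\ge s(\frac34-s)$, because
$2b_i\chi_i+\beta_i\ge(0.16-\xi^2/2)\e_i\ge0$ and $4[\chi]+[\e]\ge0$.
Since $A\ge s/2$ and $s\le1$, it suffices by~\eqref{eqn:form} to show that
\[
C_0>\tfrac12\xi|y|+\tfrac12\big(s-\tfrac34\big)_+^2 .
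\]
By Lemma~\ref{lem:elem},
\begin{equation}\label{eqn:C0}
C_0\ge s\big(\tfrac38-\tfrac9{16}s\big)+\tfrac14(3s+1)\Pi .
\end{equation}
Since $|y|=\theta_2-as\le\min(bs,\,a(1-s))$, we have
$\xi|y|/2\le\min(s/5,\,(1-s)/16)$. The first of these bounds suffices for
$s\le0.3$.

For $s\ge0.3$, we compare~\eqref{eqn:C0} with the convex function
$R(s)=\frac1{16}(1-s)+\frac12(s-\frac34)_+^2$. We have
$\Pi\ge\frac23(s-\frac23)$, since both $\theta_i\le2/3$. We also have
$\Pi\ge0.36(s-\frac12)$. Indeed, either both $\theta_i\le1/2$, or
$s/2\le\theta_1\le bs$ and $\Pi\ge ws^2\ge0.18s^2$. With each lower bound
for $\Pi$ in the table below, the right side of~\eqref{eqn:C0} is concave
in $s$. So only endpoints need to be compared.
\[
\begin{array}{c|c|c|c}
\text{range of }s&\text{bound for }\Pi&\text{right side of \eqref{eqn:C0}}&R\\\hline
{[0.3,\,0.5]}&0&0.062,\ 0.047&0.044,\ 0.031\\
{[0.5,\,0.87]}&0.36(s-1/2)&0.047,\ 0.021&0.031,\ 0.015\\
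{[0.87,\,1]}&\frac23(s-2/3)&0.023,\ 0.035&0.015,\ 0.031
\end{array}
\]
Hence $S>0$.

\subsection{The Case $y\ge0$}

Now $\theta_2\le\theta$ and $x_2\le s\le x_1\le\min(2\theta,1)$. Put
$\tau=(2\theta-1)_+\le\xi$. By~\eqref{eqn:form}, \eqref{eqn:kappa}, and
the inequality $\frac12-\frac s4-\Pi[\e]\ge2\kappa$,
\[
S\ge\tfrac{13}{24}sy^2-B_0\xi y+(C_0+\kappa D\tau)\xi^2 .
\]
Lemma~\ref{lem:elem} gives
\begin{align*}
B_0&\le\theta B_1+\theta_2B_2,\\
C_0&\ge\theta\big(\tfrac38-\tfrac\theta2-\theta\chi\big)
+\theta_2\big(\tfrac38-\tfrac{3\theta}4-\tfrac{\theta_2}2
+\tfrac{3\theta s}4-\theta\chi-\tfrac{s\theta_2}6\big),\\
\kappa D&\ge\big(\tfrac18-\tfrac5{12}\theta_2\big)D
=\tfrac\theta8-\theta_2\big(\tfrac18+\tfrac5{12}D\big),
\end{align*}
where $B_1=\frac34-\theta+2\chi+\frac{x_1}{16}$ and
$B_2=\frac34-\theta-\frac{\theta_2}2$. Therefore
\[
S\ge\theta\big(\tfrac{13}{24}y^2-B_1\xi y+C_1\xi^2\big)
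+\theta_2\big(\tfrac12(y-B_2\xi)^2+C_2\xi^2\big),
\]
where
\begin{align*}
C_1&=\tfrac38-\tfrac\theta2-\theta\chi+\tfrac\tau8,\\
C_2&=\tfrac3{32}+\tfrac14\theta^2-\theta\chi+\tfrac1{12}\theta\theta_2
-\tfrac18\theta_2-\tfrac7{24}\theta_2^2-\tau\big(\tfrac18+\tfrac5{12}D\big).
\end{align*}
It remains to show that $B_1^2<\frac{13}6C_1$ and $C_2\ge0$.

If $\theta\le1/2$, use $\chi\le\theta/6-\theta^2/12$ and
$\theta_2\le\theta$. We obtain
\[
\tfrac{13}6C_1-B_1^2\ge\tfrac14-\tfrac{13}{48}\theta-\tfrac{233}{576}\theta^2
-\tfrac1{36}\theta^4>0,\qquad
C_2\ge\tfrac3{32}-\tfrac18(\theta_2+\theta_2^2)\ge0 .
\]

If $1/2\le\theta\le2/3$, use $\chi\le1/16$. Then
$B_1\le\frac{15}{16}-\theta$ and $C_1\ge\frac14-\frac5{16}\theta$. The
required inequality between these bounds holds at both endpoints, and so
throughout by convexity. With $\chi$ replaced by $1/16$, the function
$C_2$ is concave in $\theta_2\in[0,1-\theta]$. It is also concave along
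the lines $\theta_2=0$ and $\theta_2=1-\theta$. Its values at the four
corners $(\frac12,0)$, $(\frac12,\frac12)$, $(\frac23,0)$,
$(\frac23,\frac13)$ are approximately $0.125$, $0.010$, $0.029$, $0.020$.
Hence $S>0$. This completes the proof of
Proposition~\ref{prop:S}.\qed

\section{Classification}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
If every time is singular, the image is the center of $\hstar$.
Otherwise, let $I$ be a component of the open set of nonsingular times.
By Lemma~\ref{lem:finite}, the switches are locally finite in $I$.

No link lasts forever, because one $q_j$ grows exponentially along it in
each time direction. No link starts at a singular time, because in mode
$i$ the ball $i-1$ would at once have negative height. By time reversal,
no link ends at a singular time. So the links in $I$ form a bounded
chain. By Theorems~\ref{thm:direct} and~\ref{thm:regular}, they occur in
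cyclic order with equal values and equal durations. In particular,
$I=\R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An extremal is normal and periodic, so Theorem~\ref{thm:bounded} applies.
If the $\rho_j$ are constant, then $\sigma_j''=-\sigma_j$, and the disk is
an ellipse.

Otherwise, let $t_f$ be the duration of $N$ links. The closing condition
advances the mode by one, so $N=3k+1$ with $k\ge0$. Advancing time by one
link shifts the indices of the $\rho_j$. Hence some $L\in\SL$ satisfies
$\sigma_{j+1}(t+t_f/N)=L\sigma_j(t)$. The map $L$ preserves the disk, so
we may choose coordinates in which it is a rotation. The curve $\sigma_0$
goes once around the disk in time $6t_f$, so $L^3$ is the rotation by
$\pi/N$. The closing condition gives $L^N=-1$. Therefore
$L=-(L^3)^{-k}$ has trace $-2\cos(\pi k/N)$.

On the other hand, by~\eqref{eqn:state}, there are linear coordinates in
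which a link of mode $0$ has $\sigma_1=(-1,\rho/q_2)$ and
$\sigma_2=(\rho/q_1,-1)$. Put $Y=1/(2r)$. Then $L$ maps $(-1,Y)$ to
$(Y,-1)$, and it maps $(\frac12,-1)$ to $(1-Y,\frac12)$. Its trace is
$-1/r$. Thus
\[
1/r=C=2\cos(\pi k/N).
\]
Since $r>1/2$ by~\eqref{eqn:star}, we have $k\ge1$. The value of the
links is given by $\rho^2=1/(4r-1)$. So $k$ determines the extremal up to
a linear transformation. The smoothed regular $(6k+2)$-gon is an extremal
with $3k+1$ links~\cite[\S7.5]{HV}, and it is therefore this one.

One link costs
$2\int(q_1+q_2-\rho)\,dt=2\rho^2(4\theta+\ln r)$. Multiplying by $N$ and
dividing by the area $4$ of the hexagon gives~\eqref{eqn:density}.

To prove monotonicity, put $\alpha=\pi/(3N)$, so that
$C=2\cos(\pi/3-\alpha)\in(1,\sqrt2]$. Then $\delta_k=\pi F/(6\alpha)$,
where $F=(4C-4-C\ln C)/(4-C)$ vanishes at $\alpha=0$. We compute
\[
\frac{dF}{d\alpha}=\frac{(8+C-4\ln C)\sqrt{4-C^2}}{(4-C)^2} .
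\]
Since $\ln C\ge1-1/C$, we have $C(8+C-4\ln C)\le(C+2)^2$. Hence
\[
\frac{d}{dC}\ln\frac{dF}{d\alpha}
\le-\frac{16(C-1)^2}{(4-C)(2-C)(C+2)^2}<0 .
\]
So $F$ is strictly concave in $\alpha$. As $\alpha$ decreases to zero,
$F/\alpha$ increases to $\sqrt3$.
\end{proof}

\begin{example}[Smoothed Octagon]
For $k=1$ we have $C=\sqrt2$, and~\eqref{eqn:density} gives Reinhardt's
value
\[
\delta_1=\frac{8-\sqrt{32}-\ln2}{\sqrt8-1}\approx0.902414 .
\]
The next critical value is $\delta_2\approx0.9061$.
\end{example}

\begin{proof}[Proof of Corollary~\ref{cor:reinhardt}]
A minimizer exists~\cite{R}. After an affine transformation, every
minimizer is the disk of an extremal~\cite[Chapters~2--3 and \S8.1]{HV}.
By Theorem~\ref{thm:main}, the smoothed octagon has smaller density than
every other extremal.
\end{proof}

\section{Research Problems}

\begin{enumerate}
\item Compute the Morse index of the smoothed $(6k+2)$-gon. Is $\delta_k$
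the $k$th min-max value of $\delta$ over rotation-invariant families of
disks?
\item Does Theorem~\ref{thm:bounded} have an analogue for the circular
control sets of~\cite[Part~IV]{HV}? Our proof depends on the vertices of
the simplex, and the numerical experiments of~\cite{HV} suggest chaos for
some circular control sets.
\end{enumerate}

\begin{thebibliography}{9}
\bibitem{H17} T.~Hales, \emph{The Reinhardt conjecture as an optimal
control problem}, arXiv:1703.01352 (2017).
\bibitem{HV} T.~Hales and K.~Vajjha, \emph{Packings of smoothed polygons},
arXiv:2405.04331 (2024).
\bibitem{M} K.~Mahler, \emph{On the minimum determinant and the
circumscribed hexagons of a convex domain}, Proc. Kon. Ned. Akad.
Wetensch. 50 (1947), 692--703.
\bibitem{N} F.~L.~Nazarov, \emph{Reinhardt's problem of lattice packings of
convex domains: local extremality of the Reinhardt octagon}, J. Soviet
Math. 43 (1988), 2687--2693.
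\bibitem{R} K.~Reinhardt, \emph{\"Uber die dichteste gitterf\"ormige
Lagerung kongruenter Bereiche in der Ebene und eine besondere Art
konvexer Kurven}, Abh. Math. Sem. Univ. Hamburg 10 (1934), 216--230.
\bibitem{V} K.~Vajjha, \emph{On the Reinhardt conjecture and formal
foundations of optimal control}, arXiv:2208.04443 (2022).
\bibitem{X} F.~Xue, \emph{A proof of the Reinhardt conjecture},
arXiv:2611.21470 (2026).
\end{thebibliography}

\end{document}
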